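\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}

\newcommand{\omu}{\overline{\mu}}
\newcommand{\onu}{\overline{\nu}}
\newcommand{\Am}{A_\mathrm{min}}
\newcommand{\Bm}{B_\mathrm{max}}
\newcommand{\MC}{\mathcal{M}}

\title{A Counting Approach to the Ergodicity of a Markov Chain\\
for Cost Matrix Generation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random cost matrices for scheduling benchmarks can be drawn by a walk on the
integer matrices with given row sums, column sums and entrywise bounds. Canon,
El Sayah and H\'eam state that this walk is symmetric and ergodic. In this
article, we replace their cycle construction and case analysis by a comparison
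of the sizes of two sets. Their statement needs a correction: it can fail when
the lower and upper bounds of some entries coincide. A second short argument
covers such entries, so that the theorem is proved for exactly those bounds
for which it is true.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

A comparison of scheduling heuristics on random instances is hard to interpret
unless the distribution of these instances is known. For this reason, Canon,
El Sayah and H\'eam~\cite{CEH} generate cost matrices with a Markov Chain. The
row and column sums are prescribed, each cost has a minimum and a maximum, and
a move changes the four entries of a $2\times2$ submatrix by one unit. Their
main result~\cite[Theorem~1]{CEH} says that the chain is symmetric and
ergodic, so that it converges to the uniform distribution.

The work lies in joining two given matrices $A$ and $B$ by moves that respect
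the bounds. In~\cite{CEH}, this is done by constructing a cycle of cells along
which $A-B$ alternates in sign, permuting it into a staircase, and examining
five cases. The proof given here has two short steps:
\begin{enumerate}
\item Take a row in which $A$ exceeds $B$ in as many cells as possible.
  Comparing it with one other row singles out a move
  (Lemma~\ref{lm:count}).
\item Either this move is allowed at $A$ or its opposite is allowed at $B$,
  and both bring the two matrices closer (Lemma~\ref{lm:move}).
\end{enumerate}

Section~\ref{sec:chain} contains the whole proof when every minimum is smaller
than the corresponding maximum. This hypothesis does not appear in~\cite{CEH},
but the proof there uses it, and the statement is false if it is simply
dropped. Section~\ref{sec:fixed} gives a counterexample and replaces the
hypothesis by a necessary and sufficient condition on the bounds. This
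condition always holds for the three other state spaces of~\cite{CEH}: no
bounds, global bounds, and row and column bounds. None of our proofs relies on
an outside result.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Related Work}\label{sec:related}

For matrices of zeros and ones, connectivity is Ryser's interchange
theorem~\cite{Ryser}; see~\cite{Brualdi} for a treatment by alternating
cycles. For arbitrary positive upper bounds, it is a theorem of Rapallo and
Yoshida~\cite[Theorem~3]{RY}, who approach it through three-way tables and
algebraic results of~\cite{CDY}. After subtracting the lower bounds, their
statement is the connectivity part of Theorem~\ref{thm:main} below. There is
also a standard elementary route: extract an alternating cycle from $A-B$, cut
it along a chord, apply the two halves in an order that depends on the value
at the chord, and conclude by induction.

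The closest argument to ours is that of Hara and Takemura~\cite{HT}, for
tables of zeros and ones. Definition~\ref{def:cross} is their \emph{strong
crossing pattern}, and Lemma~\ref{lm:move} is their Theorem~2.1 with general
bounds in place of $0$ and $1$. To obtain the pattern, they decompose the
difference of two tables into primitive moves and use the fact that these are
alternating cycles~\cite[Proposition~2.1 and Section~3.1]{HT}. Our
simplification is Lemma~\ref{lm:count}, which finds the pattern directly, so
that no cycle has to be defined, found or cut. Comparing two rows by
cardinality is an old device in the study of degree
sequences~\cite{Ryser,Hakimi}, where it is applied to the rows of a single
matrix. We know of no earlier proof that applies it to the positive entries of
$A-B$.

Cells with a prescribed value are known in statistics as structural zeros. The
obstruction of Section~\ref{sec:fixed} is classical~\cite{RJB}. The role of
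chordless cycles is known for tables without upper bounds~\cite{AT}, for
tables of zeros and ones~\cite[Theorem~3.1]{HT} and for perfect
matchings~\cite[Lemma~2]{DJM}. Theorem~\ref{thm:fixed} is the corresponding
statement for arbitrary bounds, and its proof does use the usual idea of
shortening a cycle along a chord.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Symmetry and Ergodicity of the Markov Chain}\label{sec:chain}

Section~\ref{sec:tables} describes the states. Section~\ref{sec:MC} describes
the transitions and proves the theorem.

\subsection{Contingency Tables}\label{sec:tables}

Fix $n,m\geq2$, vectors $\omu\in\mathbb{N}^n$ and $\onu\in\mathbb{N}^m$, and
$n\times m$ matrices $\Am\leq\Bm$ over $\mathbb{N}$ (matrices are compared
entrywise). The state space $\Omega$ consists of the integer matrices $M$ with
row sums $\omu$, column sums $\onu$ and $\Am\leq M\leq\Bm$. It is finite, and
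we always assume that it is not empty. A cell $(i,j)$ is \emph{free} if
$\Am(i,j)<\Bm(i,j)$, and \emph{fixed} otherwise. We measure distances by
\[
d(A,B)=\sum_{i,j}|A(i,j)-B(i,j)|.
\]

\subsection{Markov Chain}\label{sec:MC}

Let $K$ be the set of tuples $t=(i,j,k,\ell)$ in which $i,k$ are distinct rows
and $j,\ell$ are distinct columns. The matrix $\Delta_t$ equals $1$ at $(i,j)$
and $(k,\ell)$, $-1$ at $(i,\ell)$ and $(k,j)$, and $0$ elsewhere. Its row and
column sums vanish. From a state $M$, the chain $\MC$ of~\cite{CEH} draws $t$
uniformly in $K$, moves to $M+\Delta_t$ if this matrix is in $\Omega$, and
stays at $M$ otherwise. A chain is \emph{symmetric} if its transition matrix
is symmetric, and \emph{ergodic} if it is irreducible and aperiodic.

\begin{theorem}\label{thm:main}
The chain $\MC$ is symmetric. If every cell is free, then $\MC$ is ergodic,
and any two states $A$ and $B$ are joined by at most $d(A,B)/2$ moves.
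\end{theorem}

Lemma~\ref{lm:count} selects a move, and Lemma~\ref{lm:move} shows that it can
be performed.

\begin{definition}\label{def:cross}
A tuple $(i,j,k,\ell)$ is a \emph{crossing} for a pair of states $(A,B)$ if
\[
\begin{array}{ll}
A(i,j)<B(i,j),\qquad & A(i,\ell)>B(i,\ell),\\[2pt]
A(k,j)>B(k,j),\qquad & A(k,\ell)\leq B(k,\ell).
\end{array}
\]
\end{definition}

The strict inequalities force $i\neq k$ and $j\neq\ell$, so every crossing
belongs to $K$.

\begin{lemma}\label{lm:count}
Every pair $(A,B)$ of distinct states has a crossing.
\end{lemma}

\begin{proof}
For each row $r$, let $S_r=\{c\mid A(r,c)>B(r,c)\}$, and choose $i$ with
$|S_i|$ maximum. Since $A\neq B$ and the row sums agree, $S_i$ is not empty,
and hence $A(i,j)<B(i,j)$ for some $j$. Since the sums of column $j$ agree,
$A(k,j)>B(k,j)$ for some $k$. Now $j\in S_k\setminus S_i$ and
$|S_k|\leq|S_i|$, so there is some $\ell\in S_i\setminus S_k$. The tuple
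$(i,j,k,\ell)$ is a crossing.
\end{proof}

\begin{lemma}\label{lm:move}
Let $t=(i,j,k,\ell)$ be a crossing for $(A,B)$ such that $(k,\ell)$ is free.
Then $A+\Delta_t$ or $B-\Delta_t$ is a state, and
$d(A+\Delta_t,B)=d(A,B-\Delta_t)\leq d(A,B)-2$.
\end{lemma}

\begin{proof}
Both matrices have the required sums. Outside $(k,\ell)$, their entries lie
between those of $A$ and $B$, hence within the bounds. If neither were a
state, we would therefore have
\[
A(k,\ell)=\Bm(k,\ell)>\Am(k,\ell)=B(k,\ell),
\]
contrary to Definition~\ref{def:cross}. In the distance, three terms decrease
by one, and the term of $(k,\ell)$ increases by at most one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Exchanging $i$ and $k$ is a bijection of $K$ that turns $\Delta_t$ into
$-\Delta_t$. Thus as many tuples lead from $A$ to $B$ as from $B$ to $A$, and
$\MC$ is symmetric.

Let every cell be free. If $A\neq B$, the two lemmas give a move, from $A$ or
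from $B$, that lowers their distance by at least two. Since moves can be
reversed, induction on $d(A,B)$ gives a path of at most $d(A,B)/2$ moves from
$A$ to $B$. Hence $\MC$ is irreducible.

Finally, a state $M$ maximizing $M(1,1)$ rejects the tuple $(1,1,2,2)$. The
irreducible chain $\MC$ thus has a loop, and is aperiodic.
\end{proof}

As an illustration, take the bounds $0$ and $7$ and the pair for
which~\cite{CEH} uses its fifth case:
\[
A=\begin{pmatrix}
3&0&0&0&7\\ 7&4&0&0&0\\ 0&7&5&0&0\\ 0&0&7&6&0\\ 0&0&0&7&5
\end{pmatrix},\qquad
B=\begin{pmatrix}
2&1&0&0&7\\ 7&3&1&0&0\\ 0&7&4&1&0\\ 0&0&7&5&1\\ 1&0&0&7&4
\end{pmatrix}.
\]
Here $S_r=\{r\}$ for every $r$, and $i=1$ gives the crossing $t=(1,2,2,1)$.
The entry $A(2,1)=7$ cannot grow, so the move is made from $B$. The next
crossings, $(2,3,3,1)$, $(3,4,4,1)$ and $(4,5,5,1)$, are allowed on the side
of $A$ and take it to $B-\Delta_t$.

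%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Effect of Fixed Cells on Ergodicity}\label{sec:fixed}

The statement of~\cite{CEH} allows fixed cells, and these can disconnect the
chain. Let $n=m=3$ and let all row and column sums be $4$. Let $\Am$ be $1$
everywhere, and let $\Bm$ be $1$ on the diagonal and $2$ elsewhere. For a
state $M$, the matrix $M-\Am$ is a permutation matrix with zero diagonal, so
the only states are
\[
\begin{pmatrix}1&2&1\\1&1&2\\2&1&1\end{pmatrix}
\quad\text{and}\quad
\begin{pmatrix}1&1&2\\2&1&1\\1&2&1\end{pmatrix}.
\]
They differ in six cells, so the chain never moves. (Case~4 in the proof
of~\cite[Lemma~4]{CEH} increases entries that are at their minimum, which
requires these cells to be free.)

Section~\ref{sec:entry} determines the bounds for which the statement holds,
and Section~\ref{sec:rowcol} applies the answer to the other state spaces
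of~\cite{CEH}.

\subsection{Entrywise Constraints}\label{sec:entry}

Let $G$ be the bipartite graph whose vertices are the rows and the columns and
whose edges are the free cells. It is \emph{chordal bipartite} if each of its
cycles of length at least six has a chord, that is, an edge of $G$ between two
non-consecutive vertices of the cycle.

\begin{theorem}\label{thm:fixed}
Fix $\Am\leq\Bm$. The chain $\MC$ is ergodic for all $\omu,\onu$ with
$\Omega\neq\emptyset$ if and only if $G$ is chordal bipartite. In that case,
any two states $A$ and $B$ are joined by at most $d(A,B)/2$ moves.
\end{theorem}

The only new ingredient is a substitute for Lemma~\ref{lm:count}.

\begin{lemma}\label{lm:chordal}
If $G$ is chordal bipartite and $A,B$ are distinct states, then $(A,B)$ or
$(B,A)$ has a crossing $(i,j,k,\ell)$ such that $(k,\ell)$ is free.
\end{lemma}

\begin{proof}
For a row $r$ and a column $c$, draw an arc $r\to c$ if $A(r,c)<B(r,c)$, and
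an arc $c\to r$ if $A(r,c)>B(r,c)$. Each arc lies on an edge of $G$. Since the
sums agree, a vertex with an incoming arc has an outgoing one, so there is a
directed cycle. Deleting one of its arcs leaves a directed path
$v_0\to\dots\to v_p$ such that
\begin{equation}\label{eq:path}
v_0v_p\text{ is an edge of }G\text{, but }v_0\to v_p\text{ is not an arc.}
\end{equation}
Take a shortest directed path satisfying~\eqref{eq:path}. Then $p$ is odd and
$p\neq1$, so the path and the edge $v_0v_p$ form a cycle of $G$. Suppose that
this cycle has a chord $v_xv_y$, with $x<y$. If $v_x\to v_y$ is an arc, using
it as a shortcut gives a shorter path satisfying~\eqref{eq:path}. If it is
not, then $v_x\to\dots\to v_y$ is such a path. Hence there is no chord, and
$p=3$.

Exchanging $A$ and $B$ reverses all the arcs, and the reversed path then
satisfies~\eqref{eq:path}. We may thus assume that the path starts at a
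column, and write it $\ell\to i\to j\to k$. Its three arcs
and~\eqref{eq:path} say that $(i,j,k,\ell)$ is a crossing and that $(k,\ell)$
is free.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
If $G$ is chordal bipartite, the proof of Theorem~\ref{thm:main} applies with
Lemma~\ref{lm:chordal} in place of Lemma~\ref{lm:count}.

Otherwise, let $C$ be a chordless cycle of length at least six, and let $P$
and $Q$ be the zero-one matrices of its two perfect matchings. Take for $\omu$
and $\onu$ the sums of $\Am+P$. For any state $M$, the non-negative integer
matrix $M-\Am$ is supported on $G$, with sum $1$ on each row and column of $C$
and sum $0$ on the others. As $C$ has no chord, this matrix is $P$ or $Q$. So
$\Omega=\{\Am+P,\Am+Q\}$, and no move joins these two states, which differ in
at least six cells.
\end{proof}

\subsection{Row and Column Constraints}\label{sec:rowcol}

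Suppose now that each row or column $v$ has bounds $\alpha_v$ and $\beta_v$
that apply to all its entries. For a row $r$ and a column $c$, this means that
$\Am(r,c)=\max(\alpha_r,\alpha_c)$ and $\Bm(r,c)=\min(\beta_r,\beta_c)$.
Global bounds are a special case, and so is the absence of bounds (take $0$
and the total cost). The proof below is the known observation that bipartite
intersection graphs of intervals are chordal bipartite~\cite{HKM}.

\begin{corollary}
Under row and column constraints, $\MC$ is always symmetric and ergodic.
\end{corollary}

\begin{proof}
By Theorems~\ref{thm:main} and~\ref{thm:fixed}, it is enough to find a chord
in any cycle of $G$ of length at least six. Choose $v$ on the cycle with
$\beta_v$ minimum, and name consecutive vertices $w,u,v,u'$ so that
$\beta_u\leq\beta_{u'}$. The edges $wu$ and $vu'$ give
\[
\alpha_w<\min(\beta_w,\beta_u)\leq\min(\beta_w,\beta_{u'})
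\quad\text{and}\quad
\alpha_{u'}<\beta_v\leq\min(\beta_w,\beta_{u'}).
\]
Hence $wu'$ is a chord.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}

When no cost is fixed, the ergodicity of the cost matrix generator follows
from one extremal choice, a row where $A$ exceeds $B$ most often, and from the
freedom to move either matrix. When some costs are fixed, ergodicity holds for
all feasible sums exactly when the free cells form a chordal bipartite graph.
These arguments bound the number of moves between two states but give no
useful estimate of the mixing time, which is a separate question.

\appendix

\section{Notation}

The recurring symbols are collected in Table~\ref{tab:notation}.

\begin{table}[h]
\centering
\begin{tabular}{rl}
\toprule
Symbol & Meaning\\
\midrule
$\omu$, $\onu$ & Prescribed row and column sums\\
$\Am$, $\Bm$ & Entrywise lower and upper bounds\\
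$\Omega$, $\MC$ & State space and Markov Chain\\
$K$, $\Delta_t$ & Set of tuples, and move attached to $t\in K$\\
$d(A,B)$ & Sum of the absolute values of the entries of $A-B$\\
$S_r$ & Columns in which $A$ exceeds $B$ on row $r$\\
$G$ & Bipartite graph of the free cells\\
\bottomrule
\end{tabular}
\caption{Main symbols.}\label{tab:notation}
\end{table}

\end{document}
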